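\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[A Fourth-Root Law for Sustained Overspeed]{A Fourth-Root Law for Sustained Overspeed\\ in Passive Linear Networks\\ of Constant-Field Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a power system loses synchronism, some generators can be driven by the others. A compositional analysis should limit the resulting speeds using data of the individual machines, whatever the size of the network. We determine how far this is possible in the first-principles model of Caliskan and Tabuada: round-rotor generators with constant field current, constant mechanical torque, and positive damping and stator resistance, connected by a stable passive linear network.

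For $N$ identical generators, the fourth power of the speed, averaged over time and over the machines, has an explicit bound that depends only on the machine. Hence no generator sustains a speed of order greater than $N^{1/4}$, whereas the energy balance gives $N^{1/2}$. The order $N^{1/4}$ is attained by a solution of a network of resistors and ideal transformers in which every generator passes the Caliskan--Tabuada test. For nonreciprocal networks we also show that no power above the fourth has a bound independent of $N$, even if a null set of initial conditions is discarded.
\end{abstract}

\maketitle

\section{Introduction}

An unloaded generator accelerates until friction and droop balance its mechanical torque. The speed it reaches is called the \textit{no-load speed}. Identical generators supplying a passive network cannot exceed this speed in a synchronous steady state. Once synchronism is lost, however, one machine can absorb power from all the others. This paper asks how fast that machine can be kept turning, and how the answer depends on the number of machines.

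\subsection{Compositional Tests and Their Limitations}

Caliskan and Tabuada \cite{CT14} studied transient stability in a port-Hamiltonian model, see also \cite{Fiaz}, which uses no phasors and does not require the speeds to be near their nominal value. Their purpose was to cover large frequency swings. They proved that a generator whose terminal voltage is constant in its own rotor frame is globally asymptotically stable if
\begin{equation}\label{test}
L^2|I^*|^2<4Dr,
\end{equation}
where $I^*$ is the steady-state current, $L$ and $r$ are the stator inductance and resistance, and $D$ is the damping. They proposed \eqref{test}, checked machine by machine, as a test for passive linear networks of any size, and named operational limits during transients as the next problem.

The passage to networks is known to need more hypotheses, since different machines have different rotor frames. The correction \cite{CT17} relies on control of the angles, as discussed in \cite{Jiang}. This leaves open what \textit{can} be guaranteed for uncontrolled machines on an arbitrary passive linear network. The Hamiltonian gives a first answer. It bounds the mean square speed per machine, and so limits the average speed of one of $N$ identical generators to order $N^{1/2}$. We know of no better upper bound, and of no lower bound that grows with $N$.

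\subsection{Global and Size-Independent Results for Power Networks}

For first-principles models, global or almost global results are available for a machine on an infinite bus \cite{Barabanov,NW} and for a machine on a resistive or resistive-inductive load \cite{Fiaz,KRP,MMOS}. For networks, Jiang \cite{Jiang} obtains local orbital stability from a compositional condition and rotor-angle feedback. The dependence of performance on the network has been studied for linearized swing equations \cite{BG,PM}. These results do not address motions of large networks that never resynchronize.

Several of our tools come from elsewhere. Applying passivity to differentiated signals is the idea behind Krasovskii passivity \cite{KKS}, and it is used for power systems in \cite{YYL}. We split the stator current as in the exact swing equation of \cite{NW}. The release and capture of a pendulum by a pulsating separatrix is a classical mechanism \cite{EE}, and rotations at the forcing frequency of a parametric pendulum are studied in \cite{Horton}. We use lower and upper solutions \cite{DH}, second compound equations \cite{Muldowney}, and the relation between fixed point index and stability developed by R.~Ortega \cite{Ortega}.

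\subsection{The Exact Extent of Compositional Speed Bounds}

We work throughout with round-rotor generators having constant field current, constant mechanical torque, and $D,r>0$. The network is linear, passive and asymptotically stable. There are three results.

First, the time average of $\sum_jD_j\omega_j^4$ is bounded by an explicit sum over the generators (Theorem~\ref{thm:upper}). The generators may differ, and the network may be lossy, unbalanced and of any order. For $N$ identical generators, the sustained speed of each one is $O(N^{1/4})$.

Second, this order is attained for every choice of generator (Theorem~\ref{thm:lower}). We take $N$ copies of a generator on a sufficiently large resistor and couple them through two further resistors and ideal transformers. The coupling can be arbitrarily weak in operator norm. The system has a synchronous steady state at which \eqref{test} holds with any prescribed margin. It also has a solution, not claimed to be stable, along which one generator sustains a speed of order $N^{1/4}$. Thus \eqref{test} does not even imply a speed limit independent of $N$.

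Third, the fourth power remains the threshold when null sets are ignored. We construct nonreciprocal networks in which, from an open set of initial conditions, a fraction of order $W^{-4}$ of the generators sustain a speed of at least $W$ (Theorem~\ref{thm:open}). This matches the upper bound. For the fastest single generator on an open set we obtain only the order $N^{1/5}$.

\section{Notations}

The imaginary unit is $i$, and $\bar z$ is the conjugate of $z$. We identify $\mathbb C$ with $\mathbb R^2$ and denote the $N$ by $N$ identity matrix by $1_N$. The \textit{sustained speed} of a generator with speed $\omega$ is
$$\langle\omega\rangle=\liminf_{T\to\infty}\frac1T\int_0^T\omega\,dt .$$
For functions on $[0,\infty)$, we write $x\simeq y$ if $x-y$ is the derivative of a bounded function, and $x\preceq y$ if $x-y$ is at most such a derivative. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, never depend on time, on the number of generators, or on the large parameter $\lambda$ introduced below.

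\section{Single Generator}

This section contains the estimates that concern one machine. Lemma~\ref{lem:diss} is used for the upper bound, and Lemmas~\ref{lem:barrier} and~\ref{lem:stable} for the lower bounds. Each statement follows its derivation.

\subsection{Generator Model}

Let $\theta$ be the rotor angle and put $\mathrm e=\exp(i\theta)$. Let $I,V\in\mathbb C$ be the space vectors, in the stationary frame, of the outgoing stator current and of the terminal voltage. The model is
\begin{align}
\dot\theta=\omega,\qquad M\dot\omega&=\tau-D\omega-b\im(\bar{\mathrm e}I),\label{mech}\\
L\dot I&=-rI+E-V,\qquad E=b\dot{\mathrm e}=ib\omega\mathrm e,\label{elec}
\end{align}
with positive constants $M,D,\tau,L,r,b$. These are the constant-field equations of \cite{CT14} under the substitution $L=L_{ss}$, $b=L_mI_f$, $I=(-I_x+iI_y)\mathrm e$ and $V=(V_x-iV_y)\mathrm e$. The zero-sequence circuit produces no torque and is counted as part of the network. We write $\Omega=\tau/D$ for the no-load speed and put $\gamma=D/M$.

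\subsection{A Fourth-Order Dissipation Inequality}

Consider a solution on $[0,\infty)$ for which $\omega$, $I$ and their first two derivatives are bounded. Define
$$\sigma_0=\re(\bar EI)-r|I|^2,\qquad \sigma_1=\re(\dot{\bar E}\dot I)-r|\dot I|^2 .$$
The first quantity is the converted power less the stator loss. The second is the same expression for the differentiated signals. Write $\bar{\mathrm e}I=J_d+iJ_q$, so that \eqref{mech} reads $bJ_q=D(\Omega-\omega)-M\dot\omega$. Then
$$b\omega J_q\simeq D\omega(\Omega-\omega),\qquad b^2J_q^2\simeq D^2(\Omega-\omega)^2+M^2\dot\omega^2 .$$
Since $\sigma_0\le b\omega J_q-rJ_q^2$, we obtain
\begin{equation}\label{s0}
\sigma_0\preceq D\omega(\Omega-\omega)-\frac{rM^2}{b^2}\dot\omega^2 .
\end{equation}

Next, $\bar{\mathrm e}\dot I=u+iv$ with $u=\dot J_d-\omega J_q$ and $v=\dot J_q+\omega J_d$, while $\bar{\mathrm e}\dot E=b(-\omega^2+i\dot\omega)$. Hence $\re(\dot{\bar E}\dot I)=b(-\omega^2u+\dot\omega v)$. The mechanical equation gives no information on $J_d$, but an integration by parts removes it:
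$$-\omega^2u\simeq2\omega\dot\omega J_d+\omega^3J_q=2\dot\omega(v-\dot J_q)+\omega^3J_q .$$
Moreover $b\dot\omega\dot J_q\simeq-D\dot\omega^2$ and $b\omega^3J_q\simeq D\omega^3(\Omega-\omega)$. Therefore
\begin{equation}\label{s1}
\begin{split}
\sigma_1&\simeq D\omega^3(\Omega-\omega)+2D\dot\omega^2+3b\dot\omega v-r(u^2+v^2)\\
&\le D\omega^3(\Omega-\omega)+\Big(2D+\frac{9b^2}{4r}\Big)\dot\omega^2 .
\end{split}
\end{equation}
The coefficient of $\dot\omega^2$ in the resulting bound for $\sigma_1+\mu\sigma_0$ is nonpositive when
\begin{equation}\label{mu}
\mu\ge\frac{b^2(8Dr+9b^2)}{4r^2M^2}.
\end{equation}
The inequalities $4\omega^3(\Omega-\omega)\le\Omega^4-\omega^4$ and $4\omega(\Omega-\omega)\le\Omega^2$ now give the following lemma.

\begin{lemma}\label{lem:diss}
Let $\mu$ satisfy \eqref{mu}. Along every solution of \eqref{mech}--\eqref{elec} for which $\omega$, $I$ and their first two derivatives are bounded,
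$$4(\sigma_1+\mu\sigma_0)\preceq D\big(\Omega^2(\Omega^2+\mu)-\omega^4\big).$$
\end{lemma}

\subsection{A Generator on a Resistor}\label{sec:res}

Let $V=RI+v$ and $\rho=r+R$, where $v$ is an external voltage. For $v=0$, the steady states $\omega=w$, $I=J^*\mathrm e$ are given by
\begin{equation}\label{steady}
J^*=\frac{ibw}{\rho+iwL},\qquad D(\Omega-w)=\frac{b^2\rho w}{\rho^2+w^2L^2}.
\end{equation}
At least one exists, and each has $0<w<\Omega$. We recall the single-machine estimate of \cite{CT14}. Put $\hat\omega=\omega-w$, $\hat J=\bar{\mathrm e}I-J^*$ and $\hat H=\frac12M\hat\omega^2+\frac12L|\hat J|^2$. Differentiation gives
$$\frac{d\hat H}{dt}\le-D\hat\omega^2-\rho|\hat J|^2+L|J^*||\hat\omega||\hat J|+|\hat J||v| .$$
Consequently, if
\begin{equation}\label{testR}
L^2|J^*|^2<4D(r+R),
\end{equation}
then
\begin{equation}\label{iss}
\frac{d\hat H}{dt}\le-c\hat H+C|v|^2 .
\end{equation}
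Since $|J^*|\le b\Omega/\rho$, both \eqref{testR} and the stronger inequality \eqref{test} hold for all large $R$.

Under \eqref{testR} the steady state is exponentially stable in the rotor frame. By the implicit function theorem it persists for nearby resistances, and so does \eqref{testR}. For a given $w$, the second equation in \eqref{steady} has at most two roots $\rho$. Hence \textit{every interval $(R,R+\varepsilon)$ contains two resistances having steady states that satisfy \eqref{testR} and have different speeds $w_1>w_2$.}

\subsection{A Rotor in a Strong Beating Field}\label{sec:beat}

We now let $v$ be large. Split the current as $I=I^s+I^{\rm ext}$, where
$$L\dot I^s+\rho I^s=b\dot{\mathrm e},\qquad L\dot I^{\rm ext}+\rho I^{\rm ext}=-v .$$
The flux $\psi=LI^s-b\mathrm e$ satisfies
\begin{equation}\label{psi}
L\dot\psi=-\rho(\psi+b\mathrm e).
\end{equation}
Thus $|\psi|$ decreases whenever it exceeds $b$, however the rotor moves. Suppose that
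\begin{equation}\label{Iext}
I^{\rm ext}=-\frac{M\lambda^2}{b}P+U,\qquad P=a^2e^{i\beta},\quad a>0,
\end{equation}
where $U$ is bounded and $\lambda$ is large. The angle $\varphi=\theta-\beta-\pi$ obeys
\begin{equation}\label{pend}
\ddot\varphi+\gamma\dot\varphi=\lambda^2a^2\sin\varphi+g,\qquad
g=\frac{\tau-b\im\big(\bar{\mathrm e}(\psi/L+U)\big)}{M}-\ddot\beta-\gamma\dot\beta .
\end{equation}
This is a pendulum whose inverted position is $\varphi=0$. Relative to the width of its separatrix, its damping is
$$\Gamma=\gamma+\dot a/a=\gamma+\tfrac12\re(\dot P/P),$$
which is negative when the field weakens quickly. We look for a motion that leaves the inverted position while $\Gamma<0$, makes a number of turns of order $\lambda$, and returns to the inverted position while $\Gamma>0$.

Fix $w_1>w_2>0$ and put $f=w_1-w_2$. Suppose first that $P=P_1e^{iw_1t}+P_2e^{iw_2t}$ with $|P_2/P_1|=q<1$. Then $|P|^2=|P_1|^2(1+q^2-2q\cos s)$ with $s=ft+\text{const}$, and $\Gamma$ equals
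$$\Gamma_q(s)=\gamma+\frac{fq\sin s}{2(1+q^2-2q\cos s)} .$$
The fraction is odd in $s$, and its maximum is $fq/(2(1-q^2))$. Fix $q$ so close to $1$ that this maximum exceeds $3\gamma$. There are then $0<s_1<s_2<\pi$ such that $\Gamma_q\le-2\gamma$ on $[-s_2,-s_1]$ and $\Gamma_q\ge2\gamma$ on $[s_1,s_2]$.

More generally, let $P\in C^2$ and $s\in C^1$ be defined on $\mathbb R$, or on $[0,\infty)$ with $s(0)=-\pi$. We call $(P,s)$ a \textit{beat with constant $K$} if
$$K^{-1}\le|P|\le K,\qquad|\dot P|,|\ddot P|\le K,\qquad f/2\le\dot s\le2f,\qquad|\Gamma-\Gamma_q(s)|\le\gamma .$$
Its $k$th \textit{release window} is the time interval on which $s-2\pi k\in[-s_2,-s_1]$, and there $\Gamma\le-\gamma$. Its $k$th \textit{capture window} is the interval on which $s-2\pi k\in[s_1,s_2]$, and there $\Gamma\ge\gamma$. Every window lasts at least $(s_2-s_1)/(2f)$.

\smallskip
\textit{Leaving the inverted position.} Fix $G>0$. On a release window, solve
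\begin{equation}\label{launch}
\ddot\varphi+\gamma\dot\varphi=\lambda^2a^2\sin\varphi-G
\end{equation}
with $\varphi=1/\lambda$ and $\dot\varphi=0$ at the start of the window. The variable $y=\dot\varphi/(\lambda a)$ satisfies
\begin{equation}\label{yeq}
\dot\varphi=\lambda ay,\qquad\dot y=\lambda a\sin\varphi-\Gamma y-G/(\lambda a).
\end{equation}
Let $\lambda$ be large. While $y\ge0$ and $1/\lambda\le\varphi\le\pi/2$, we have $\dot y\ge\lambda a\varphi/2$. Hence $y$ becomes positive, $y^2\ge(\varphi^2-\lambda^{-2})/2$, and $\varphi$ reaches $\pi/2$ in time $O(\lambda^{-1}\log\lambda)$.

Put $h=\frac12y^2+\cos\varphi-1$, which initially is at least $-\frac12\lambda^{-2}$. As long as $y>0$ and $h>-1/2$,
$$\frac{dh}{d\varphi}=-\frac{\Gamma y}{\lambda a}-\frac{G}{\lambda^2a^2}\ge\frac{\gamma y}{\lambda\sqrt K}-\frac{GK}{\lambda^2},$$
and $y\ge1$ wherever $\cos\varphi\le0$. For $\pi/2\le\varphi\le\pi$ this gives $h\ge-O(\lambda^{-2})$ and $y\ge1$. For $\varphi\ge\pi$, the cosine is nonpositive on at least a third of $[0,\varphi]$, so
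$$\tfrac12y^2\ge h\ge-\frac1{2\lambda^2}+\frac{\gamma\varphi}{3\lambda\sqrt K}-\frac{GK\varphi}{\lambda^2}\ge\frac{\gamma\varphi}{4\lambda\sqrt K}.$$
The conditions $y>0$ and $h>-1/2$ therefore hold until the end of the window. After a time $O(\lambda^{-1}\log\lambda)$ we have $\dot\varphi\ge c\sqrt{\lambda\varphi}$. Integrating, $\varphi$ gains at least $2\pi m$ within the window, where $m=\lfloor c_0\lambda\rfloor$ for some constant $c_0>0$.

\smallskip
\textit{Two barriers.} Define $\varphi_+$ as follows. It rests at $2\pi mk+1/\lambda$ until the $k$th release window begins, follows \eqref{launch} until it has gained $2\pi m$, and then rests again.

Define $\varphi_-$ backward in time. At the end of the $k$th capture window it is at rest at $2\pi m(k+1)-1/\lambda$. Going backward, it follows \eqref{launch} with $+G$ in place of $-G$ until it has lost $2\pi m$, and then rests. Reversing the signs of both time and $\varphi$ turns this equation into \eqref{yeq} with $-\Gamma\le-\gamma$ in place of $\Gamma$. The preceding estimate therefore shows that the loss is completed within the window.

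In each cycle $\varphi_+$ rises before $\varphi_-$ does, so $\varphi_-<\varphi_+$. Both functions are continuous and piecewise $C^2$. The derivative of $\varphi_+$ jumps only downward, and that of $\varphi_-$ only upward. Since $\lambda^2a^2\sin(1/\lambda)\ge G$ for large $\lambda$, on every piece we have
\begin{equation}\label{barr}
\ddot\varphi_++\gamma\dot\varphi_+\le\lambda^2a^2\sin\varphi_+-G,\qquad
\ddot\varphi_-+\gamma\dot\varphi_-\ge\lambda^2a^2\sin\varphi_-+G .
\end{equation}
The endpoints of the windows depend continuously on $s$, since $\dot s\ge f/2$. Hence $\varphi_\pm$ depend continuously on $(a,s)$, for uniform convergence on compact intervals.

Let $\chi$ be the point of $[\varphi_-,\varphi_+]$ nearest to $\varphi$, and consider the truncated equation
\begin{equation}\label{trunc}
\ddot\varphi+\gamma\dot\varphi-\varphi=\lambda^2a^2\sin\chi-\chi+g,
\end{equation}
which agrees with \eqref{pend} between the barriers. Let $g$ be continuous with $|g|<G$, and suppose that $d=\varphi-\varphi_+$ has a nonnegative interior local maximum. Since $\dot d$ can jump only upward, both one-sided derivatives of $d$ vanish there. By \eqref{barr} and \eqref{trunc}, the right second derivative of $d$ is at least $d+g+G>0$, which is a contradiction. The same argument applies to $\varphi_--\varphi$. We have proved the following.

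\begin{lemma}\label{lem:barrier}
Given $K$ and $G$, there is $c_0>0$ such that, for all large $\lambda$ and $m=\lfloor c_0\lambda\rfloor$, every beat with constant $K$ has nondecreasing barriers $\varphi_-<\varphi_+$ with these properties.
\begin{enumerate}
\item They depend continuously on $(a,s)$, and $\varphi_\pm=2\pi mk\pm1/\lambda$ when $s=(2k-1)\pi$.
\item If $\dot s=f$ and $a$ has period $2\pi/f$, then $\varphi_\pm-mft$ have period $2\pi/f$.
\item If $\varphi$ solves \eqref{trunc} with $g$ continuous and $|g|<G$, then neither $\varphi-\varphi_+$ nor $\varphi_--\varphi$ has a nonnegative interior local maximum.
\end{enumerate}
\end{lemma}

\subsection{Stable Fast Rotations}

We next show that a fast rotation can be made stable by choosing the resistance. Put $T_f=2\pi/f$. Consider external currents $I^\rho(t)$, defined for $\rho\ge\rho_0$ and continuous in $(\rho,t)$, such that:
\begin{enumerate}
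\item[(H1)] $e^{-iw_1t}I^\rho$ has period $T_f$, $|I^\rho|\le K\lambda^2$, and $I^\rho\to0$ uniformly as $\rho\to\infty$;
\item[(H2)] $I^{\rho_0}$ has the form \eqref{Iext}, where $|U|\le K$ and $P=P_1e^{iw_1t}+P_2e^{iw_2t}$, with $|P_2|<|P_1|$, is a beat with constant $K$ and $\dot s=f$.
\end{enumerate}
With $J=\bar{\mathrm e}I^s$, the generator equations are
\begin{equation}\label{four}
\begin{split}
\dot\theta=\omega,\qquad M\dot\omega&=\tau-D\omega-b\im J-b\im(\bar{\mathrm e}I^\rho),\\
L\dot J&=-(\rho+i\omega L)J+ib\omega .
\end{split}
\end{equation}
Choose $G$ larger than the bound on $|g|$ that follows from (H2) and $|\psi|\le b$, and take $m$ from Lemma~\ref{lem:barrier}. Let $\Pi_\rho$ be the time-$T_f$ map of \eqref{four} on $\mathbb R^4$, followed by the subtraction of $w_1T_f+2\pi m$ from $\theta$. Its fixed points are rotations with average speed $w_1+mf$.

Along such a rotation, $|LJ-b|=|\psi|\le b$ by \eqref{psi}, and then $\omega=O(\lambda^2)$. Modulo $2\pi$ in $\theta$, the fixed points thus lie in a compact set independent of $\rho$. Averaging the mechanical equation gives $D(w_1+mf)\le\tau+b^2/L+b\sup|I^\rho|$. For large $\lambda$, there are therefore no fixed points once $\rho$ is large enough. By homotopy invariance, \textit{the total index of the fixed points, counted modulo $2\pi$, is zero for every $\rho\ge\rho_0$.}

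\smallskip
\textit{Areas contract.} In the coordinates $(\lambda\theta,\omega;J)$, the Jacobian of \eqref{four} along such a rotation has four $2\times2$ blocks. The mechanical block has trace $-\gamma$ and norm $O(\lambda)$. The electrical block is multiplication by $-\rho/L-i\omega$. The other two have norms $b/M$ and $|b/L-J|\le b/L$. Let $z$ be the exterior product of two solutions of the variational equation. Write $z_1$ for its component on the mechanical plane and $z_2$ for the other five. The diagonal blocks do not couple $z_1$ to $z_2$, and the off-diagonal blocks contribute no term in $z_1^2$. Hence
$$\frac12\frac d{dt}|z|^2\le-\gamma z_1^2+C|z_1||z_2|-(\rho/L-C\lambda)|z_2|^2\le-\frac\gamma2|z|^2,$$
provided that $\rho_0\ge C_0\lambda$ for a large constant $C_0$. Thus any two multipliers of a fixed point have a product of modulus less than one.

\smallskip
\textit{The indices in the absence of stability.} Suppose that no $\Pi_\rho$ with $\rho\ge\rho_0$ has an asymptotically stable fixed point. Each fixed point then has exactly one multiplier $\nu$ with $|\nu|\ge1$, and $\nu$ is simple and real. Consider the set of $\rho$ for which some fixed point has $\nu\le-1$. It is closed by compactness. It is open because such a point continues by the implicit function theorem, and its continuation is not asymptotically stable. It omits large $\rho$, so it is empty.

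Every fixed point of $\Pi_{\rho_0}$ therefore has $\nu\ge1$. If $\nu>1$, it is isolated and has index $-1$. If $\nu=1$, the Lyapunov--Schmidt reduction identifies the nearby fixed points with the zeros of one real analytic function of one variable. By compactness, the fixed set modulo $2\pi$ consists of finitely many points and closed curves.

An isolated point with $\nu=1$ has the index of the restriction of $\Pi_{\rho_0}$ to its one-dimensional center manifold. This index is positive only if the point attracts from both sides. The point would then be asymptotically stable, by the reduction principle \cite{Carr}. A closed curve has index zero. Indeed, since $\nu=1$ is simple, its tangent is not in the range of the derivative of $x-\Pi_{\rho_0}(x)$, and adding a small multiple of a field tangent to the curve removes all nearby zeros. So no component has positive index. Since the total is zero, \textit{every component has index zero.}

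\smallskip
\textit{The index between the barriers.} For $\rho=\rho_0$, consider the system formed by \eqref{psi} and \eqref{trunc}, with $g$ as in \eqref{pend}. We have $\beta(t+T_f)=\beta(t)+w_1T_f$, because $|P_2|<|P_1|$. The system is therefore $T_f$-periodic in the variables $(\varphi-mft,\dot\varphi,e^{-iw_1t}\psi)$. In these variables it is a hyperbolic linear system with constant coefficients, plus additional terms. The additional term in the flux equation is bounded, and the others are bounded when $\psi$ is. If these terms are scaled down to zero, the periodic solutions remain uniformly bounded. Hence the fixed points of its period map form a compact set of total index $\pm1$.

Each of its periodic solutions has $|\psi|\le b$, and so lies strictly between the barriers by Lemma~\ref{lem:barrier}. Near such a solution the truncated system coincides with \eqref{four}. The compact set is thus a finite union of components of the fixed set of $\Pi_{\rho_0}$, and its index is not zero. This contradiction establishes the following lemma.

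\begin{lemma}\label{lem:stable}
Given $K$, there are $c_0,C_0>0$ with the following property for all large $\lambda$. If {\rm(H1)} and {\rm(H2)} hold and $\rho_0\ge C_0\lambda$, then for some $\rho\ge\rho_0$ the system \eqref{four} has an asymptotically stable solution for which $\omega$, $J$ and $\theta-(w_1+\lfloor c_0\lambda\rfloor f)t$ have period $T_f$.
\end{lemma}

\section{Overspeed in Multi-Machine Power Systems}

\subsection{Multi-Machine Model}

We consider $N$ generators of the form \eqref{mech}--\eqref{elec}, distinguished by a subscript $j$.

\begin{assumption}\label{asm}
The circuit formed by the stator windings, the grid and the loads is a finite-dimensional real linear system $\dot x=\mathsf Ax+\mathsf BE$, $I=\mathsf Cx$, with $\mathsf A$ Hurwitz. There is a nonnegative quadratic form $S$ such that, for all states and inputs,
\begin{equation}\label{passive}
\frac d{dt}S(x)\le\sum_{j=1}^N\big(\re(\bar E_jI_j)-r_j|I_j|^2\big).
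\end{equation}
\end{assumption}

Inequality \eqref{passive} says that the circuit is passive apart from the stator losses, and $S$ may be taken to be its stored energy. It holds for linear port-Hamiltonian grids with passive linear loads, as considered in \cite{CT14}. The constant current loads that are also allowed there are sources, and we exclude them.

\subsection{A Compositional Upper Bound}

The vector $x-\mathsf B(b_j\mathrm e_j)_j$ solves a linear equation with matrix $\mathsf A$ and bounded input $\mathsf{AB}(b_j\mathrm e_j)_j$. Hence $x$ is bounded, and by \eqref{mech} so are the speeds. The vector field is smooth and periodic in the angles, so all time derivatives are bounded as well.

Inequality \eqref{passive} gives $0\preceq\sum_j\sigma_{0,j}$. Since the circuit is linear and time-invariant, $(\dot x,\dot E,\dot I)$ is also one of its solutions. Applying \eqref{passive} to it gives $0\preceq\sum_j\sigma_{1,j}$. We add $\mu$ times the first relation to the second and apply Lemma~\ref{lem:diss} to each generator. This proves \eqref{quartic} below, and the remaining assertions follow by Jensen's inequality.

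\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm} hold, and let $\mu$ satisfy \eqref{mu} for every generator. Then every solution satisfies
\begin{equation}\label{quartic}
\limsup_{T\to\infty}\frac1T\int_0^T\sum_{j=1}^ND_j\omega_j^4\,dt\le\sum_{j=1}^ND_j\Omega_j^2(\Omega_j^2+\mu).
\end{equation}
If the generators are identical and $\Omega_*^4=\Omega^2(\Omega^2+\mu)$, then for every $j$
$$\limsup_{T\to\infty}\frac1T\int_0^T|\omega_j|\,dt\le\Omega_*N^{1/4},$$
and for every $W>0$ the fraction of generators with $\langle\omega_j\rangle\ge W$ is at most $(\Omega_*/W)^4$.
\end{theorem}

\begin{remark}\label{rem:energy}
The bound uses no parameter of the network and does not presuppose a steady state. For comparison, the energy balance \eqref{s0} bounds the average of $\sum_j(\omega_j-\Omega/2)^2$ by $N\Omega^2/4$. This gives $\langle\omega_j\rangle\le\Omega(1+\sqrt N)/2$.
\end{remark}

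\subsection{A Matching Lower Bound}

We let two groups of generators run at slightly different speeds and apply their beat to one further generator.

Fix a generator, a resistance $R>0$, a steady state $(w,J^*)$ satisfying \eqref{testR}, and $\varepsilon>0$. By Section~\ref{sec:res}, there are $R_1,R_2\in(0,\varepsilon/4)$ such that the resistors $R+R_k$ have steady states $(w_k,J_k)$ satisfying \eqref{testR}, with $w_1>w_2$. Take $f$ and $q$ as in Section~\ref{sec:beat}. Choose $c_1,c_2>0$ so that the numbers
$$P_k=\frac{c_kJ_k}{r+R+iw_kL}$$
have moduli $|P_1|=1$ and $|P_2|=q$.

Take $N$ copies of the generator. Give one of them the label $0$, and form two groups of $n=\lfloor(N-1)/2\rfloor$ from the others. Let $u_k\in\mathbb R^N$ have the entry $\kappa c_k/\sqrt{R_k}$ at generator $0$, the entry $\sqrt{R_k/n}$ at each member of group $k$, and zeros elsewhere. The constant $\kappa>0$ will be small and independent of $N$. The network is
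\begin{equation}\label{Z}
V=ZI,\qquad Z=R1_N+u_1u_1^T+u_2u_2^T .
\end{equation}
It satisfies Assumption~\ref{asm} with $x=I$ and $S=\frac12L|I|^2$. For small $\kappa$ we have $|u_k|^2\le\varepsilon/2$, and so $R1_N\le Z\le(R+\varepsilon)1_N$.

\smallskip
\textit{The synchronous steady state.} Any complex number of modulus at most $n$ is a sum of $n\ge2$ unit complex numbers. For large $n$ we can therefore choose the rotor angles so that the $\mathrm e_j$ in group $k$ add up to $-(\kappa c_k\sqrt n/R_k)\mathrm e_0$. With $I_j=J^*\mathrm e_j$ we get $u_k^TI=0$ and $V=RI$. Every generator is then in the steady state $(w,J^*)$.

\smallskip
\textit{The groups produce a beat.} We now restrict to solutions in which all members of group $k$ have the same state, denoted by the subscript $k$. By \eqref{Z},
$$V_k=(R+R_k)I_k+v_k,\qquad v_k=\kappa c_kI_0/\sqrt n,$$
$$V_0=(\rho_0-r)I_0+\kappa\sqrt n\,(c_1I_1+c_2I_2),\qquad\rho_0=r+R+O(\kappa^2).$$
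We look for $I_0$ in the form
\begin{equation}\label{split}
I_0=\frac{\psi+b\mathrm e_0}L-\kappa\sqrt n\,P,\qquad L\dot P+\rho_0P=c_1I_1+c_2I_2,
\end{equation}
where $\psi$ solves \eqref{psi} with $\rho=\rho_0$, $\mathrm e=\mathrm e_0$ and $\psi(0)=0$. The mechanical equation of generator $0$ is then \eqref{pend}, with $U=0$ and
\begin{equation}\label{lam}
\lambda^2=b\kappa\sqrt n/M .
\end{equation}

For the moment let $\theta_0$ be an \textit{arbitrary} continuous function on $[0,\infty)$, and solve the equations for $\psi$, $P$ and the two groups. Put
$$Q=P_1\mathrm e_1+P_2\mathrm e_2,\qquad s=\theta_1-\theta_2+\arg(-P_1/P_2),$$
so that $|Q|^2=1+q^2-2q\cos s$. Start the groups at $(w_k,J_k)$ with fixed angles giving $s(0)=-\pi$, and let $P(0)=Q(0)$.

Suppose that $\kappa\sqrt n\ge2b/L$. As long as $|P|\le3$, we have $|v_k|\le4c_k\kappa^2$. By \eqref{iss}, $\omega_k-w_k$ and $I_k-J_k\mathrm e_k$ are then $O(\kappa^2)$. The definition of $P_k$ gives
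$$L(\dot P-\dot Q)+\rho_0(P-Q)=O(\kappa^2),$$
so $P-Q$ and $\dot P-\dot Q$ are $O(\kappa^2)$. Since $|Q|\le2$, these estimates hold for all time when $\kappa$ is small. They imply $|P|\ge(1-q)/2$, $\dot s=f+O(\kappa^2)$ and $\Gamma=\Gamma_q(s)+O(\kappa^2)$. Differentiating the equation for $P$ shows that $\ddot P$ is continuous and bounded.

We fix $\kappa$ so small that $(P,s)$ is a beat. Its constant $K$, and a constant $G>\sup|g|$, can be chosen independently of $n$ and $\theta_0$. Lemma~\ref{lem:barrier} then applies for all large $n$.

\smallskip
\textit{Closing the loop.} Fix $T\ge1$. Extend each $\theta_0\in C[0,T]$ by a constant, and construct $a,\beta,g,\varphi_\pm$ as above. Let $\chi$ be the point of $[\varphi_-,\varphi_+]$ nearest to $\theta_0-\beta-\pi$. Let $\zeta$ be the unique solution of the linear problem
$$\ddot\zeta+\gamma\dot\zeta-\zeta=\lambda^2a^2\sin\chi-\chi+g,\qquad\zeta=\tfrac12(\varphi_-+\varphi_+)\ \text{ at }t=0,T .$$
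The map $\theta_0\mapsto\zeta+\beta+\pi$ is continuous on $C[0,T]$, and its range is bounded in $C^1[0,T]$. By Schauder's theorem it has a fixed point. For this fixed point, $\varphi=\zeta$ solves \eqref{trunc}, so it stays between the barriers by Lemma~\ref{lem:barrier}. It therefore solves \eqref{pend}, and we have a solution of the whole power system on $[0,T]$.

Since $\varphi_-\ge m(s-\pi)-1/\lambda$, $\dot s\ge f/2$ and $|\dot\beta|\le K^2$, this solution satisfies
\begin{equation}\label{growth}
\theta_0(t)\ge(mf/2-K^2)\,t-2\pi m-C,\qquad0\le t\le T .
\end{equation}
On $[0,1]$, both $\varphi$ and $\ddot\varphi+\gamma\dot\varphi$ are bounded independently of $T$. The same is then true of $\dot\varphi(0)$ and of the whole initial state. Let $T\to\infty$ along a sequence for which the initial states converge. The limit solution satisfies \eqref{growth} for all $t\ge0$. By \eqref{lam}, $m$ is of order $N^{1/4}$, and we obtain the following result.

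\begin{theorem}\label{thm:lower}
Let a generator on a resistor $R>0$ have a steady state $(w,J^*)$ satisfying \eqref{testR}, and let $\varepsilon>0$. There is $c>0$ such that for every large $N$ there is a real symmetric matrix $Z$, with $R1_N\le Z\le(R+\varepsilon)1_N$ and $Z-R1_N$ of rank two, for which $N$ copies of the generator connected by $V=ZI$ have
\begin{enumerate}
\item a synchronous steady state in which every generator is at $(w,J^*)$, and
\item a solution along which one generator has $\langle\omega\rangle\ge cN^{1/4}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem applies to every generator when $R$ is large, and the ratio of the two sides of \eqref{test} can be made arbitrarily small. The parameters and terminal operating point of each machine are the same as in $N$ disconnected, globally stable systems. No test based on those data can distinguish the two situations.
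\end{remark}

\begin{remark}
Each term $u_ku_k^T$ is one resistor behind an ideal transformer, so the network is balanced and reciprocal. Its turns ratios, and the current in generator $0$, grow like $\sqrt N$. A real machine would saturate or be disconnected first. The theorem limits what can be proved from the model and from passivity.
\end{remark}

\subsection{Open Sets of Initial Conditions}

The solution in Theorem~\ref{thm:lower} may be unstable, so one could still hope for better bounds for almost all solutions. Lemma~\ref{lem:stable} provides stable rotations, but it needs a resistance of order at least $\lambda$. A generator behind such a resistance reflects most of the power sent to it. We pass that power on to another generator, and so on along a chain.

For a generator with a chosen resistance $R_j$, define incoming and outgoing waves $\alpha_j$ and $\eta_j$ by
$$V_j=R_jI_j+2\sqrt{R_j}\,\alpha_j,\qquad\eta_j=\alpha_j+\sqrt{R_j}\,I_j .$$
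Then $\re(\bar V_jI_j)=|\eta_j|^2-|\alpha_j|^2$.

\smallskip
\textit{The network.} By Section~\ref{sec:res}, we can fix two resistances having steady states that satisfy \eqref{testR}, with speeds $w_1>w_2$. Take $f$ and $q$ as in Section~\ref{sec:beat}. Two groups of $n$ \textit{source} generators are given these resistances and $\alpha=0$. Define
$$F=\Big(\frac Y{1+Y}\Big)^2,\qquad Y(z)=\frac z{z^2+w_1^2}+\frac z{z^2+w_2^2}.$$
Since $Y$ is a lossless positive real function, $F$ is stable and $|F(i\xi)|\le1$ for real $\xi$. Also $F(iw_k)=1$ and $F(i\xi)=O(\xi^{-2})$.

The remaining generators, numbered $1,\dots,\ell$, form the chain. Let $\eta_0$ be $(2n)^{-1/2}$ times the sum of the outgoing waves of the sources, those of group $k$ being weighted by a number $t_k\in(0,1]$. Let $\alpha_j$ be the output of a copy of the filter $F$ with input $\eta_{j-1}$. The map from all outgoing waves to all incoming waves has gain at most one. The bounded real lemma thus gives a quadratic storage function, which together with the magnetic energy of the stators satisfies \eqref{passive}. The matrix $\mathsf A$ is block triangular with stable diagonal blocks. Assumption~\ref{asm} therefore holds for all positive $R_1,\dots,R_\ell$.

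Put $R_0=C_0\lambda$ and $\ell=\lfloor\delta R_0/r\rfloor$, with constants $C_0$ and $\delta<1$ chosen below. Let the members of each group be in phase and in steady state. With $n=O(\lambda^5)$ and suitable $t_k$, the steady output of the first filter is
$$\alpha_1=A_1e^{iw_1t}+A_2e^{iw_2t},\qquad|A_1|=\frac{M\lambda^2\sqrt{R_0}}{2b},\quad|A_2|=q|A_1| .$$

\smallskip
\textit{Choosing the resistances.} Suppose that $R_1,\dots,R_{j-1}\ge R_0$ have been chosen and that these generators follow rotations given by Lemma~\ref{lem:stable}. Their waves are Fourier series with frequencies $\xi\in w_1+f\mathbb Z$. With $z_k=r+R_k+i\xi L$, equation \eqref{elec} gives, at each frequency,
$$\eta_k=\Big(1-\frac{2R_k}{z_k}\Big)\alpha_k+\frac{\sqrt{R_k}}{z_k}E_k,\qquad
1-\frac{4r}{R_0}\le\Big|1-\frac{2R_k}{z_k}\Big|^2\le1 .$$
So $\alpha_j$ contains the two tones of $\alpha_1$, with moduli multiplied by factors in $[1-4\delta,1]$. It also contains one term due to each $E_k$ with $k<j$. Let $\hat{\mathrm e}_k(\xi)$ be the Fourier coefficients of $\mathrm e_k$. The moduli of the Fourier coefficients of that term add up to at most
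$$\frac b{\sqrt{R_0}}\sum_\xi|\xi F(i\xi)|\,|\hat{\mathrm e}_k(\xi)|\le\frac C{\sqrt{R_0}},$$
by the Cauchy--Schwarz inequality and $\sum_\xi|\hat{\mathrm e}_k(\xi)|^2=1$.

For a trial resistance $R_j\ge R_0$, put $\rho=r+R_j$. The external current $I^\rho$ of generator $j$ is obtained by multiplying the coefficients of $\alpha_j$ by $-2\sqrt{R_j}/z_j$, whose modulus is at most $2/\sqrt{R_j}$. This gives (H1).

At $R_j=R_0$, the terms due to the $E_k$ give a current $U$ with $|U|\le2C\ell/R_0\le2C/r$. The two tones give $-M\lambda^2P/b$, where $|P_1|$ and $|P_2|$ are within $O(\delta+1/R_0)$ of $1$ and $q$. We fix $\delta$ so small that $P$ is a beat with $|P_2|<|P_1|$ for all large $R_0$. Then (H1) and (H2) hold with $\rho_0=r+R_0$ and a constant $K$ independent of $j$, $\lambda$ and $C_0$.

We take $C_0$ from Lemma~\ref{lem:stable} for this $K$. The lemma provides $R_j\ge R_0$ and an asymptotically stable rotation of generator $j$. By induction, we obtain a solution of the whole system along which all $\ell$ generators of the chain have average speed $w_1+\lfloor c_0\lambda\rfloor f$.

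\smallskip
\textit{Stability.} This solution is Lyapunov stable, with the angles regarded as real variables. For the sources this follows from \eqref{iss}, since their speed errors decay exponentially. Stable linear filters turn uniformly small errors into uniformly small errors. For the chain we use Malkin's theorem \cite{Hahn}: an asymptotically stable periodic solution of a periodic, locally Lipschitz system is stable under uniformly small persistent disturbances. A small error in $\alpha_j$ causes a small error in the external current, hence in the state of \eqref{four}, and hence in $\eta_j$. Induction on $j$ proves the claim.

All solutions starting nearby therefore have the same average speeds. Taking $\lambda$ to be a large multiple of $W$ gives the following theorem.

\begin{theorem}\label{thm:open}
For every generator there are $c,C>0$ with the following property. For every large $W$ there is a system of $N\le CW^5$ copies of the generator, with a nonreciprocal network satisfying Assumption~\ref{asm}, and a nonempty open set of initial conditions from which at least $cW$ generators have $\langle\omega_j\rangle\ge W$.
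\end{theorem}

The fraction of fast generators is at least $(c/C)W^{-4}$, which agrees with Theorem~\ref{thm:upper} up to a constant. The average of $|\omega_j|^p$ is thus at least of order $W^{p-4}$ for $p>4$. For $p\le4$, Theorem~\ref{thm:upper} and H\"older's inequality bound it by $\Omega_*^p$. This identifies the moments of the speed that have compositional bounds.

\begin{corollary}
Fix a generator and $p>0$. The quantity
$$\limsup_{T\to\infty}\frac1T\int_0^T\frac1N\sum_{j=1}^N|\omega_j|^p\,dt$$
is bounded uniformly over all $N$, all systems of $N$ copies satisfying Assumption~\ref{asm}, and all initial conditions if and only if $p\le4$. The same is true if a null set of initial conditions is discarded for each system.
\end{corollary}

\section{Numerical Example}

We evaluate Theorem~\ref{thm:upper} for a 60 Hz machine with inertia constant 5 s. In per unit, let the internal voltage be $1$, the stator resistance $0.003$, the damping $20$ (a droop of 5\%), and the no-load speed $1.05$. Then $b^2/(rM)\approx33.3\ \mathrm s^{-1}$, $\gamma=2\ \mathrm s^{-1}$ and $\Omega\approx396$ rad/s.

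Inequality \eqref{mu} holds with $\mu=2640\ \mathrm s^{-2}$, which gives $\Omega_*<1.005\,\Omega$. Lightly loaded generators approach the speed $\Omega$, so for this machine the bound $\Omega_*$ on the quartic mean of the speeds is within $0.5\%$ of the best possible. For $N=100$, the sustained speed of any one generator is below $3.2\,\Omega$, while Remark~\ref{rem:energy} gives $5.5\,\Omega$.

\section{Conclusion and Future Work}

For constant-field round-rotor generators on a stable passive linear network, the data of the individual machines bound the fourth moment of the speeds and no higher moment. The largest sustained speed among $N$ identical generators has exact order $N^{1/4}$, and the test \eqref{test} does not lower this order.

Some questions remain. On open sets of initial conditions, we have shown only that the exponent for the fastest generator lies between $1/5$ and $1/4$. Our open sets come from nonreciprocal networks, and we have no estimate of their size. It would also be useful to know which restrictions on the grid, such as bounded voltage ratios, restore a speed limit independent of $N$. Finally, the derivation of \eqref{s1} uses both the round rotor and the constant field current, and we do not know the exponent when either assumption is dropped.

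\begin{thebibliography}{99}

\bibitem{BG} B. Bamieh and D. F. Gayme, \emph{The price of synchrony: resistive losses due to phase synchronization in power networks}, arXiv:1209.6579.

\bibitem{Barabanov} N. Barabanov, J. Schiffer, R. Ortega, and D. Efimov, \emph{Almost global attractivity of a synchronous generator connected to an infinite bus}, Proc. 55th IEEE Conf. Decision and Control, 2016, 4130--4135.

\bibitem{CT14} S. Y. Caliskan and P. Tabuada, \emph{Compositional transient stability analysis of multimachine power networks}, IEEE Trans. Control Netw. Syst. 1 (2014), 4--14; arXiv:1309.5422.

\bibitem{CT17} S. Y. Caliskan and P. Tabuada, \emph{Correction to ``Compositional transient stability analysis of multimachine power networks''}, IEEE Trans. Control Netw. Syst. 4 (2017).

\bibitem{Carr} J. Carr, \emph{Applications of Centre Manifold Theory}, Springer, 1981.

\bibitem{DH} C. De Coster and P. Habets, \emph{Two-Point Boundary Value Problems: Lower and Upper Solutions}, Elsevier, 2006.

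\bibitem{EE} Y. Elskens and D. F. Escande, \emph{Slowly pulsating separatrices sweep homoclinic tangles where islands must be small: an extension of classical adiabatic theory}, Nonlinearity 4 (1991).

\bibitem{Fiaz} S. Fiaz, D. Zonetti, R. Ortega, J. M. A. Scherpen, and A. J. van der Schaft, \emph{A port-Hamiltonian approach to power network modeling and analysis}, Eur. J. Control 19 (2013), 477--485.

\bibitem{Hahn} W. Hahn, \emph{Stability of Motion}, Springer, 1967.

\bibitem{Horton} B. Horton, J. Sieber, J. M. T. Thompson, and M. Wiercigroch, \emph{Dynamics of the nearly parametric pendulum}, arXiv:0803.1662.

\bibitem{Jiang} X. Jiang, \emph{Shifted dissipativity and rotor-angle feedback for orbital stability of power networks}, arXiv:2604.25738.

\bibitem{KRP} M. Khodabakhshloo, E. L. Ratnam, and I. R. Petersen, \emph{Equilibrium points and stability of synchronous machine systems}, arXiv:2605.04788.

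\bibitem{KKS} K. C. Kosaraju, Y. Kawano, and J. M. A. Scherpen, \emph{Krasovskii's passivity}, IFAC-PapersOnLine 52 (2019).

\bibitem{MMOS} N. Monshizadeh, P. Monshizadeh, R. Ortega, and A. J. van der Schaft, \emph{Conditions on shifted passivity of port-Hamiltonian systems}, Systems Control Lett. 123 (2019); arXiv:1711.09065.

\bibitem{Muldowney} J. S. Muldowney, \emph{Compound matrices and ordinary differential equations}, Rocky Mountain J. Math. 20 (1990).

\bibitem{NW} V. Natarajan and G. Weiss, \emph{Almost global asymptotic stability of a grid-connected synchronous generator}, Math. Control Signals Systems 30 (2018); arXiv:1610.04858.

\bibitem{Ortega} Rafael Ortega, \emph{Some applications of the topological degree to stability theory}, in Topological Methods in Differential Equations and Inclusions, Kluwer, 1995.

\bibitem{PM} F. Paganini and E. Mallada, \emph{Global analysis of synchronization performance for power systems: bridging the theory-practice gap}, arXiv:1905.06948.

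\bibitem{YYL} P. Yang, L. Yang, and F. Liu, \emph{Decentralized and equilibrium-set-oriented stability analysis and control for power systems}, arXiv:2609.00497.

\end{thebibliography}

\end{document}
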